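\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rms}[1]{\|#1\|_{\rm av}}
\newcommand{\Md}{\m{M}_{\rm d}}
\newcommand{\Mo}{\m{M}_{\rm o}}
\newcommand{\La}{\bs{\Lambda}}
\newcommand{\Ga}{\bs{\Gamma}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Online Principal Component Analysis With Recurrent Neural Dynamics That Never Settle: Convergence From Low Initial Gain and a Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hebbian/anti-Hebbian networks for Principal Component Analysis (PCA) are usually analyzed as if neural activity settled before the input changed. Minden, Pehlevan, and Chklovskii avoided settling by weighting the neurons unequally and using nonstandard two-step dynamics, and they left online convergence open. We show that their learning rules also work in an ordinary recurrent network in which lateral signals arrive late, activity is never reset, and plasticity is always on. Let $\rho$ measure the correlation of the leading components with their delayed copies, $\kappa$ their time irreversibility, and $r$ the largest ratio of consecutive neuron weights. Suppose that $(1+2\kappa)r<\rho$, that lateral synapses decay faster than feed-forward ones, and that the leading eigenvalues are distinct. For almost every choice of initial weights, with sufficiently low initial gain and sufficiently small initial step size, we prove that the online network converges to the exact, ordered principal components. This holds along any input whose second-order time averages exist. With leaky lateral synapses, $\rho>0$ for every stationary input, however fast it varies. For reversible inputs the condition reads $r<\rho$, and this threshold is sharp in the worst case over input spectra. A special case is convergence of the original two-step algorithm, from such initializations, for arbitrary distinct neuron weights.
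\end{abstract}

\section{Introduction}
A sensory circuit must learn from a signal that does not wait for it. Similarity matching networks \cite{phc,psc} explain how a layer of neurons can find a principal subspace with local learning rules. They do so by alternating two phases: the input is held fixed while recurrent activity settles, and only then are the synapses updated.

Minden, Pehlevan, and Chklovskii \cite{mpc} pointed out that this is untenable when the input changes as quickly as the neurons respond. They introduced a diagonal weight matrix $\La$ that makes the lateral connections vanish at the solution, and replaced settling by one lateral pass. Two problems remained. First, their guarantees are local and concern the offline dynamics. Second, the pass still presents each input twice, through a time multiplexing that they describe as nonstandard. The input must therefore still wait for the lateral signal.

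In this paper we address both problems without changing their learning rules. The starting observation is that a delay in a connection of zero strength has no effect. The PCA solution therefore remains an exact fixed point for every lateral delay and all temporal statistics of the input. The questions are whether it is stable and whether it is reached. Assuming distinct leading eigenvalues and sufficiently fast lateral plasticity, we obtain the following answers.
\begin{itemize}
\item The solution is stable under an explicit condition that compares the ratios of consecutive entries of $\La$ with the autocorrelation of the input across the lateral delay (Theorem~\ref{thm:stable}). The condition involves neither the number of neurons nor the eigenvalue gaps. For reversible inputs it is sharp in the worst case (Theorem~\ref{thm:sharp}).
\item Under the same condition, the network reaches the solution from almost any initial weights if the neurons start with sufficiently low gain. This holds offline (Theorem~\ref{thm:offline}) and, with a sufficiently small initial step size, online (Theorem~\ref{thm:online}). The lateral coupling stays small throughout learning, which is assumed without proof in \cite{mpc}.
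\item With leaky lateral synapses, every stationary ergodic input of finite variance can be learned in this way by a suitable $\La$. No relation between its correlation time and the neural time constant is needed (Corollary~\ref{cor:leaky}).
\end{itemize}

The strongest convergence results we know for similarity matching assume settled activity and concern the offline dynamics with $\La=\m{I}$. Lipshutz and Lipshutz \cite{ll} prove convergence to the principal subspace when the two learning rates are equal. Their theorem allows almost every initial state with positive definite lateral matrix, so it is not contained in ours. Centorrino, Bullo, and Russo \cite{cbr} treat three fully separated time scales, subject to two conjectures. Online rates are known for a single neuron \cite{cw}.

Earlier networks with anti-Hebbian lateral connections include those of F\"oldi\'ak \cite{foldiak}, Rubner and Tavan \cite{rt}, and Linsker \cite{linsker}. Stability analyses, with the output a function of the current input, appear in \cite{leen,hk}. Learning without settling is studied numerically in \cite{async}. Breaking rotational symmetry by weights goes back to \cite{oow,xu}. Our proofs use two familiar ideas: modes are learned one at a time from a weak initialization \cite{saxe}, and online rules track an averaged differential equation \cite{ljung,benaim}. We know of no earlier convergence proof for a symmetric Hebbian/anti-Hebbian PCA network with lagging feedback and general temporally correlated input.

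\section{Problem Formulation}
Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Time $t\ge0$ is either continuous or discrete. In discrete time, integrals are sums and a dot is a forward difference. Signals vanish for $t<0$. We put
\[
\av{f}=\lim_{T\to\infty}\frac1T\int_0^T f_t\,dt,\qquad \rms{\m{f}}=\av{\|\m{f}\|^2}^{1/2}.
\]

\subsection{Neural Dynamics and Learning Rules}
The network has input $\m{x}_t\in\R^N$ and output $\m{y}_t\in\R^K$, with $2\le K\le N$. Its state $\bs\theta=(\m{W},\m{M})$ consists of feed-forward weights $\m{W}\in\R^{K\times N}$ and a symmetric matrix $\m{M}=\Md+\Mo$. The diagonal part $\Md=\diag(d_i)$ holds the inverse gains of the neurons, and the off-diagonal part $\Mo$ holds the lateral weights. Put $\m{F}=\Md^{-1}\m{W}$ and $\m{J}=\Md^{-1}\Mo$.

Lateral signals pass through a causal filter $(Hf)_t=\int_0^t h_uf_{t-u}\,du$, where $h$ is bounded and $\int|h|\le1$. By Young's inequality $H$ does not increase $\rms{\cdot}$. The neural dynamics are
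\begin{equation}\label{eq:neural}
\m{y}_t=\m{F}_t\m{x}_t-\m{J}_t\m{v}_t,\qquad
\m{v}=H\m{y}\ \ \text{(recurrent)}\quad\text{or}\quad \m{v}=H(\m{F}\m{x})\ \ \text{(single pass)}.
\end{equation}
Theorems~\ref{thm:stable}--\ref{thm:online} cover both versions. The learning rules are those of \cite{mpc}, applied at all times:
\begin{equation}\label{eq:learn}
\dot{\m{W}}=\alpha_t(\m{y}_t\m{x}_t^\top-\m{W}),\qquad
\tau\dot{\m{M}}=\alpha_t(\m{y}_t\m{y}_t^\top-\La\m{M}\La),\qquad
\alpha_t=\frac{a}{t+t_0}.
\end{equation}
Here $\La=\diag(\lambda_i)$ with $\lambda_1>\dots>\lambda_K>0$, and $\tau,a,t_0>0$. In discrete time with $H$ the identity, the single-pass version is Algorithm~1 of \cite{mpc}, and the recurrent version gives the settled output $\m{M}^{-1}\m{W}\m{x}_t$.

We make one assumption on the input.
\begin{quote}
\textbf{(A)} The signal $\m{x}$ is locally square integrable, and $\av{(H^m\m{x})(H^n\m{x})^\top}$ exists for all $m,n\ge0$. The eigenvalues $c_1\ge\dots\ge c_N$ of $\m{C}=\av{\m{x}\m{x}^\top}$ satisfy $c_1>\dots>c_K>c_{K+1}$, where $c_{N+1}=0$.
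\end{quote}
By the ergodic theorem, the averages exist almost surely for every (measurable) stationary ergodic process of finite variance. Let $\m{u}_i$ be orthonormal eigenvectors of $\m{C}$, let $\m{U}_K=[\m{u}_1,\dots,\m{u}_K]$, and let $z_i=\m{u}_i^\top\m{x}$ be the principal components. Define $\Ga\in\R^{K\times K}$ and three scalars by
\[
\Gamma_{ij}=\frac{\av{z_i\,Hz_j}}{\sqrt{c_ic_j}},\qquad
\rho=\lambda_{\min}\Big(\frac{\Ga+\Ga^\top}{2}\Big),\qquad
\kappa=\Big\|\frac{\Ga-\Ga^\top}{2}\Big\|_2,\qquad
r=\max_{k<K}\frac{\lambda_{k+1}}{\lambda_k}.
\]
The Cauchy--Schwarz inequality gives $\|\Ga\|_2\le1$. Time-reversible inputs have $\kappa=0$. Our condition on the parameters is
\begin{equation}\label{eq:cond}
(1+2\kappa)\,r<\rho,\qquad \tau<\lambda_{K-1}\lambda_K .
\end{equation}
The second inequality says that every lateral weight decays faster than the feed-forward weights.

\subsection{Dynamical Systems}
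Let $\mathcal{D}$ be the set of states with all $d_i>0$ and $\|\m{J}\|_2<1$. If the state is frozen in $\mathcal D$, the recurrent output is
\begin{equation}\label{eq:series}
\m{y}=\sum_{m\ge0}(-\m{J})^m\m{F}H^m\m{x},
\end{equation}
and the single-pass output consists of the first two terms. By (A), all second moments of $(\m{x},\m{y},\m{v})$ exist and are smooth functions of the state. Averaging \eqref{eq:learn} gives the offline system
\begin{equation}\label{eq:ode}
\m{W}'=\av{\m{y}\m{x}^\top}-\m{W},\qquad \tau\m{M}'=\av{\m{y}\m{y}^\top}-\La\m{M}\La,
\end{equation}
where a prime denotes the derivative in the learning time $s$. For general $H$, its right-hand side depends on the whole power spectrum of the input.

\section{Results}
We first study the fixed points of \eqref{eq:ode}, then its trajectories, and then the online network. Proofs are in the appendix.

\subsection{Stability of Dynamical Systems}
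A \emph{PCA point} is a state with $\Mo=\m{0}$, $d_i=c_{\pi(i)}$, and $i$th row of $\m{W}$ equal to $\pm\lambda_ic_{\pi(i)}\m{u}_{\pi(i)}^\top$, where $\pi$ is a permutation of $\{1,\dots,K\}$. It is \emph{ordered} if $\pi$ is the identity. At such a state $y_i=\pm\lambda_iz_{\pi(i)}$ whatever $H$ is, so every PCA point is a fixed point of \eqref{eq:ode}. Its stability does depend on $H$.

\begin{thm}\label{thm:stable}
Assume \textup{(A)} and \eqref{eq:cond}. Then the ordered PCA points of \eqref{eq:ode} are exponentially stable. The same holds for the network consisting of the first $k$ neurons, for each $k\le K$.
\end{thm}

When $\kappa=0$, the first inequality in \eqref{eq:cond} is $r<\rho$. This threshold cannot be raised, even if the order of the components is given up.

\begin{thm}\label{thm:sharp}
Assume \textup{(A)} and $\Ga=\rho\m{I}$ with $0\le\rho<r$. Choose $k$ with $\lambda_{k+1}/\lambda_k=r$, and suppose that
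\[
\frac{c_{k+1}}{c_k}<\frac{r-\rho}{r(1-\rho r)}.
\]
Then for every $\tau>0$, the Jacobian of \eqref{eq:ode} has a positive eigenvalue at every PCA point.
\end{thm}

For $\rho=0$ the bound on $c_{k+1}/c_k$ is automatic. Thus no choice of $\La$ or $\tau$ stabilizes PCA if the lateral signal is uncorrelated with the current input.

\subsection{Reaching the Fixed Point}
We allow arbitrary initial lateral weights, but start all neurons at a low gain of about $1/R$.

\begin{thm}\label{thm:offline}
Assume \textup{(A)} and \eqref{eq:cond}. There are hyperplanes $\mathcal{H}_1,\dots,\mathcal{H}_K\subset\R^N$ with the following property. Let $\m{W}_0$ be any matrix whose $j$th row lies outside $\mathcal{H}_j$ for each $j$, and let $\m{M}_0$ be any symmetric matrix. For all sufficiently large $R$, the solution of \eqref{eq:ode} starting at $(\m{W}_0,\m{M}_0+R\m{I})$ stays in $\mathcal D$ and converges to an ordered PCA point $\bs\theta^*$. Moreover, as $R\to\infty$,
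\[
\sup_{s\ge0}\|\m{J}(s)\|_2\to0,\qquad
\sup_{s\ge(2\tau/\lambda_K^2)\log R}\|\bs\theta(s)-\bs\theta^*\|\to0 .
\]
\end{thm}

The mechanism is a second effect of $\La$. While neuron $j$ is silent, $d_j$ decays at rate $\lambda_j^2/\tau$, so the neuron becomes responsive near time $(\tau/\lambda_j^2)\log R$. These times are far apart, and the neurons are recruited in order. Just before it becomes active, each neuron obeys a fast linear equation in which lateral learning removes the components already taken. It therefore starts out aligned with the next eigenvector, and no substantial lateral coupling ever builds up.

\subsection{Online Algorithms}
The next theorem concerns a single input signal and uses no probabilistic assumption.

\begin{thm}\label{thm:online}
Assume \textup{(A)} and \eqref{eq:cond}, take $\m{W}_0$ and $\m{M}_0$ as in Theorem~\ref{thm:offline}, and fix $a,\epsilon>0$. For all sufficiently large $R$, and then all sufficiently large $t_0$, the network \eqref{eq:neural}--\eqref{eq:learn} started at $(\m{W}_0,\m{M}_0+R\m{I})$ is defined for all $t$, satisfies $\|\m{J}_t\|_2\le\epsilon$ throughout, and converges to an ordered PCA point. In particular, for some diagonal sign matrix $\m{S}$,
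\[
\rms{\m{y}-\La\m{S}\m{U}_K^\top\m{x}}=0 .
\]
\end{thm}

The limit is PCA of the instantaneous covariance, with no bias or lag from $H$. The hyperplanes and the threshold for $R$ depend on the input only through the averages in (A), whereas the threshold for $t_0$ depends on the signal itself. For a stationary ergodic input, the probability of convergence therefore tends to one as $t_0\to\infty$.

When $H$ is the identity we have $\Ga=\m{I}$, and the first inequality in \eqref{eq:cond} always holds.

\begin{cor}\label{cor:mpc}
Let $\lambda_1>\dots>\lambda_K>0$ be arbitrary and let $\tau<\lambda_{K-1}\lambda_K$. Then the conclusion of Theorem~\ref{thm:online} holds for Algorithm~1 of \cite{mpc}, on every sequence whose empirical covariance converges to a matrix with $c_1>\dots>c_K>c_{K+1}$.
\end{cor}

Both choices of $(\La,\tau)$ used for that algorithm in the experiments of \cite{mpc} satisfy this inequality. Those experiments start from $\m{M}=\m{I}$, which we do not claim is large enough.

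\subsection{Biologically Plausible Implementation}
In continuous time, take $h_t=\gamma^{-1}e^{-t/\gamma}$. The recurrent version of \eqref{eq:neural} is then
\begin{equation}\label{eq:leaky}
\gamma\dot{\m{v}}=\Md^{-1}(\m{W}\m{x}-\m{M}\m{v}),\qquad \m{y}=\m{v}+\gamma\dot{\m{v}}.
\end{equation}
This is the usual relaxation toward $\m{M}^{-1}\m{W}\m{x}$, now chasing a moving input. The plasticity signal $y_i$ is the net drive to neuron $i$. The same combination of a state and its derivative is used in \cite{haider}.

There is a second reading. Suppose that $\m{x}=H\m{p}$ is the synaptically filtered version of a raw stimulus $\m{p}$. For frozen weights, \eqref{eq:neural} becomes the textbook rate model $\gamma\dot{\m{y}}=-\m{y}+\m{F}\m{p}-\m{J}\m{y}$, and the Hebbian rule pairs the rate with the presynaptic trace $\m{x}$.

\begin{cor}\label{cor:leaky}
Consider \eqref{eq:leaky} with any $\gamma>0$, and a stationary ergodic input of finite variance with $c_1>\dots>c_K>c_{K+1}$. Let $\tau<\lambda_{K-1}\lambda_K$.
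\begin{enumerate}
\item We always have $\rho>0$ and $\kappa\le1/2$. Hence Theorem~\ref{thm:online} applies almost surely whenever $r<\rho/2$.
\item Suppose that $\m{x}$ has spectral density $\m{S}_0(\omega)/(1+\gamma^2\omega^2)$, where $\m{S}_0$ is real symmetric and nonincreasing in $|\omega|$ in the positive semidefinite order. Then Theorem~\ref{thm:online} applies almost surely whenever $r<1/2$. If $r>1/2$, some input in this class makes every PCA point unstable.
\end{enumerate}
\end{cor}

The second class includes synaptically filtered white noise and filtered, centered, reversible Markov stimuli of any speed. A single choice of $\La$ and $\tau$ serves all of them.

\section{Examples}
Suppose that the centered input has lagged covariance $\varrho(u)\m{C}$ for a scalar function $\varrho$. Then $\Ga=\rho\m{I}$ with $\rho=\int h_u\varrho(u)\,du$, and Theorems~\ref{thm:stable} and~\ref{thm:sharp} locate the worst-case threshold exactly at $r=\rho$. Table~\ref{tab} lists some values. The last row is the usual stream of independent samples, presented for an arbitrarily short time each and with no reset between them.

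\begin{table}[h]
\centering
\caption{The threshold for the weight ratio $r$}\label{tab}
\begin{tabular}{lll}
\toprule
Lateral filter & Input & $\rho$\\
\midrule
Identity (as in \cite{mpc}) & any & $1$\\
Delay of one time step & lag-one autocorrelation $\varrho(1)\ge0$ & $\varrho(1)$\\
Leaky, time constant $\gamma$ & $\varrho(u)=e^{-|u|/T_c}$ & $T_c/(T_c+\gamma)$\\
Leaky, time constant $\gamma$ & independent samples, each held for time $\Delta$ & $1-(\gamma/\Delta)(1-e^{-\Delta/\gamma})$\\
\bottomrule
\end{tabular}
\end{table}

The threshold shows what a separation of time scales buys. Suppose that the range $\lambda_1/\lambda_K$ is limited to $B>1$. The smallest possible $r$ is then $B^{-1/(K-1)}$. For the third row of the table, put
\[
K_*=1+\frac{\log B}{\log(1+\gamma/T_c)}.
\]
If $K<K_*$, geometric weights and a small enough $\tau$ satisfy \eqref{eq:cond} for every spectrum. If $K>K_*$, then for every admissible $\La$ some spectrum makes all PCA points unstable. For slow inputs, $K_*\approx1+(T_c/\gamma)\log B$.

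\section{Discussion}
The weights of \cite{mpc} were introduced to justify a Taylor approximation of a matrix inverse. They also make the PCA solution independent of lateral timing, and they recruit the neurons in an order that keeps lateral coupling small. Under \eqref{eq:cond} and from low initial gain, a standard recurrent network can therefore learn exact principal components while its activity never settles. Fast inputs are paid for by a wider range of neuron weights.

Several restrictions remain. We give no quantitative bounds on $R$ or $t_0$, and hence no sample complexity. We do not prove convergence from arbitrary initial gains. Synapses must still change slowly compared with activity, and all lateral connections share one filter. Choosing $\La$ requires a lower bound on $\rho/(1+2\kappa)$, and we do not know the best dependence on $\kappa$. The whitening algorithm of \cite{mpc} is not treated here.

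\appendices
\section{Proofs}
We work in the eigenbasis of $\m{C}$, so that $x_i=z_i$. The map $(\m{W},\m{M})\mapsto(\m{S}\m{W},\m{S}\m{M}\m{S})$ preserves the dynamics for every diagonal sign matrix $\m{S}$, so it suffices to consider PCA points with positive signs. Let $\bs\theta_k$ denote the state of the first $k$ neurons: the first $k$ rows of $\m{W}$ and the leading $k\times k$ block of $\m{M}$. Let $\bs\theta_k^*$ be its ordered PCA point and $f_k$ the offline vector field of the $k$-neuron network. The letter $C$ denotes constants that may change from line to line.

If $\Mo=\m{0}$ and each row of $\m{W}$ is a multiple of the corresponding $\m{u}_j^\top$, the outputs are uncorrelated. The set of such states is invariant under \eqref{eq:ode}. On it, each pair $(b,d)=(W_{jj},d_j)$ obeys
\begin{equation}\label{eq:planar}
b'=(c/d-1)b,\qquad \tau d'=cb^2/d^2-\lambda^2d,
\end{equation}
with $c=c_j$ and $\lambda=\lambda_j$.

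\begin{lem}\label{lem:planar}
The point $(\lambda c,c)$ is exponentially stable for \eqref{eq:planar} and attracts every solution with $b,d>0$.
\end{lem}
\begin{proof}
The Jacobian has trace $-3\lambda^2/\tau$ and determinant $2\lambda^2/\tau$. The function
\[
V=\frac c\tau\Big(\frac{b^2}2-\lambda^2c^2\log b\Big)+\frac{d^3}3-\frac{cd^2}2
\]
satisfies $V'=-(\lambda^2/\tau)(1-c/d)(d^3-c^3)\le0$. Hence $b$ is bounded above and away from zero, and $d$ is bounded above. Then $d'>0$ for small $d$, so $d$ is also bounded away from zero. LaSalle's principle completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}
The inequalities $\|\Ga\|_2\le1$, $(\Ga+\Ga^\top)/2\succeq\rho\m{I}$ and $\|(\Ga-\Ga^\top)/2\|_2\le\kappa$ pass to principal submatrices, and $\tau<\lambda_i\lambda_j$ for all $i\ne j$. The argument below uses only these facts and the first inequality in \eqref{eq:cond}, so we give it for $k=K$.

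Write $\m{O}=\delta\Mo$ and $\nu_i=\lambda_i\sqrt{c_i}$, and set $\bs\Xi=\m{O}\diag(\nu_i)$ and $\m{Y}=\bs\Xi\Ga^\top$. In both versions of \eqref{eq:neural},
\[
c_i\,\delta y_i=\sum_l\delta W_{il}z_l-\sum_lO_{il}\lambda_lHz_l-\lambda_iz_i\,\delta d_i .
\]
For distinct $i,j\le K$, put $Z_{ij}=\av{\delta y_i\,z_j}$. Then
\begin{equation}\label{eq:lin}
c_iZ_{ij}=c_j\delta W_{ij}-\sqrt{c_j}\,Y_{ij},\qquad
\delta W_{ij}'=Z_{ij}-\delta W_{ij},\qquad
\tau O_{ij}'=\lambda_jZ_{ij}+\lambda_iZ_{ji}-\lambda_i\lambda_jO_{ij}.
\end{equation}
This system is closed. The remaining variables are driven by $\m{O}$ and are otherwise stable. Indeed, $\delta W_{il}$ with $l>K$ has rate $c_l/c_i-1<0$, and $(\delta W_{ii},\delta d_i)$ has the Jacobian of Lemma~\ref{lem:planar}.

Suppose that \eqref{eq:lin} has a complex eigenvector with eigenvalue $\mu$, where $\re\mu\ge0$. Put $u=1/(1+\mu)$, so that $|u|\le1$ and $0\le\re u\le1$. Then $\delta W_{ij}=uZ_{ij}$ and
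\begin{equation}\label{eq:Z}
(c_i-uc_j)Z_{ij}=-\sqrt{c_j}\,Y_{ij}.
\end{equation}
If $\m{O}=\m{0}$, this gives $Z_{ij}=0$ for $i<j$, and the last equation of \eqref{eq:lin} gives $Z_{ji}=0$. Hence $\m{O}\ne\m{0}$.

For $i<j$, let
\[
q_{ij}=\frac{c_j}{c_i},\qquad r_{ij}=\frac{\lambda_j}{\lambda_i}\le r,\qquad
\beta_{ij}=\frac{q_{ij}-u}{1-q_{ij}u},\qquad
m_{ij}=\Big(\frac{\tau\mu}{\lambda_i^2}+r_{ij}\Big)(q_{ij}-u).
\]
Since $|u|\le1$ and $0<q_{ij}<1$, we have $|\beta_{ij}|\le1$. Multiply the last equation of \eqref{eq:lin} by $(c_j-uc_i)/\nu_i$ and use \eqref{eq:Z}. This gives
\begin{equation}\label{eq:pair}
Y_{ji}+\beta_{ij}\frac{\nu_j}{\nu_i}Y_{ij}+m_{ij}\Xi_{ji}=0 .
\end{equation}
Using $\mu u=1-u$ and $\tau/\lambda_i^2\le r_{ij}$, we find
\begin{equation}\label{eq:m}
\re m_{ij}=\frac{\tau}{\lambda_i^2}\big(q_{ij}\re\mu-1+\re u\big)+r_{ij}(q_{ij}-\re u)\ge-r(1-q_{ij}).
\end{equation}

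Let $\widetilde{\bs\Xi}$ agree with $\bs\Xi$ on and below the diagonal and have entries $\bar\beta_{ij}\Xi_{ij}$ above it. Note that $\Xi_{ij}=(\nu_j/\nu_i)\Xi_{ji}$. Multiplying \eqref{eq:pair} by $\bar\Xi_{ji}$ and summing gives
\begin{equation}\label{eq:energy}
\operatorname{Tr}\big(\widetilde{\bs\Xi}^*\bs\Xi\Ga^\top\big)+\sum_{i<j}m_{ij}|\Xi_{ji}|^2=0 .
\end{equation}
Write $\bs\Xi=\m{P}+\m{Q}$ and $\widetilde{\bs\Xi}=\m{P}-\m{Q}$. Then $\m{P}$ agrees with $\bs\Xi$ below the diagonal, while $\m{Q}$ is strictly upper triangular with $|Q_{ij}|^2\le r^2q_{ij}|\Xi_{ji}|^2$. Split $\Ga$ into its symmetric and antisymmetric parts. The symmetric part contributes no cross terms to the real part of the trace, and the antisymmetric part contributes only cross terms. That real part is therefore at least
\[
\rho\|\m{P}\|^2-\|\m{Q}\|^2-2\kappa\|\m{P}\|\|\m{Q}\|
\ge(\rho-\kappa r)\|\m{P}\|^2-(1+\kappa/r)\|\m{Q}\|^2 .
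\]
By \eqref{eq:m}, the real part of the left side of \eqref{eq:energy} is at least
\[
\sum_{i<j}\big[\rho-\kappa r-r(r+\kappa)q_{ij}-r(1-q_{ij})\big]|\Xi_{ji}|^2
\ge\big[\rho-(1+2\kappa)r\big]\sum_{i<j}|\Xi_{ji}|^2>0 .
\]
This contradicts \eqref{eq:energy}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
If $\Ga=\rho\m{I}$, then $\m{Y}=\rho\,\bs\Xi$, and \eqref{eq:lin} splits into one system for each pair of neurons. This holds at every PCA point, with $c_i$ replaced by the variance assigned to neuron $i$.

Take a pair $i,j$ in which neuron $i$ has the larger variance. Let $q<1$ be the ratio of their variances and $p=\lambda_j/\lambda_i$. Equation \eqref{eq:pair} becomes $\chi(\mu)=0$, where
\[
\chi(\mu)=\rho\Big(1+\frac{q-u}{1-qu}\,p^2q\Big)+\Big(\frac{\tau\mu}{\lambda_i^2}+p\Big)(q-u),\qquad u=\frac1{1+\mu}.
\]
Every positive root is an eigenvalue. To see this, set $O_{ij}=1$, obtain $Z_{ij}$ from \eqref{eq:Z}, and obtain $Z_{ji}$ from the last equation of \eqref{eq:lin}. The remaining equation is $\chi(\mu)=0$.

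The function $\chi$ is continuous on $[0,\infty)$ and tends to $+\infty$, and $\chi(0)=\rho(1-p^2q)-p(1-q)$. If the PCA point is not ordered, some pair has $p>1$, and then $\chi(0)\le(\rho-p)(1-q)<0$. If it is ordered, the pair $(k,k+1)$ has $\chi(0)=\rho-r+qr(1-\rho r)<0$. In both cases there is a positive root. \qed

\subsection{Proof of Theorem~\ref{thm:offline}}
In this proof $o(1)$ refers to $R\to\infty$ and is uniform on the time interval under discussion.

\emph{Preliminaries.} Call a time interval \emph{tame} if, on it, $\|\m{J}\|_2\le1/2$ and $\|\m{F}\|$ is bounded independently of $R$. Each step below is carried out up to the first failure of tameness or of the other stated bounds. The resulting estimates improve those bounds strictly, so no failure occurs.

Let $\m{w}_j$ be row $j$ of $\m{W}$, let $\m{o}_j$ be row $j$ of $\m{M}$ without its diagonal entry, and put $\bs\xi_j=(\m{w}_j,\m{o}_j)$. A subscript $-j$ omits coordinate $j$. Since $d_jy_j=\m{w}_j^\top\m{x}-\m{o}_j^\top\m{v}_{-j}$, the system \eqref{eq:ode} gives exactly
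\begin{equation}\label{eq:row}
\bs\xi_j'=d_j^{-1}\m{A}_j\bs\xi_j-\m{B}_j\bs\xi_j,\qquad
\tau d_j'=\av{y_j^2}-\lambda_j^2d_j,
\end{equation}
where
\[
\m{A}_j=\Big\langle\begin{pmatrix}\m{x}\\ \m{y}_{-j}/\tau\end{pmatrix}\begin{pmatrix}\m{x}\\-\m{v}_{-j}\end{pmatrix}^{\!\top}\Big\rangle,\qquad
\m{B}_j=\diag\big(\m{I}_N,(\lambda_i\lambda_j/\tau)_{i\ne j}\big).
\]
By \eqref{eq:cond}, $\m{B}_j-\m{I}$ vanishes on the $\m{w}_j$ coordinates and is positive on the $\m{o}_j$ coordinates.

On a tame interval, $\m{A}_j$ is bounded and $\rms{y_j}+\rms{v_j}\le C\|\bs\xi_j\|/d_j$. Suppose also that $d_1,\dots,d_k$ are bounded away from zero. By \eqref{eq:neural} and $\|\m{J}\|_2\le1/2$, deleting the neurons $l>k$ changes the signals $y_i,v_i$ with $i\le k$ by at most $CE_k$ in $\rms{\cdot}$, where $E_k=\sum_{l>k}\|\m{o}_l\|\|\bs\xi_l\|/d_l$. Consequently
\begin{equation}\label{eq:forced}
\bs\theta_k'=f_k(\bs\theta_k)+O(E_k).
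\end{equation}
By Theorem~\ref{thm:stable}, the distance $e$ from $\bs\theta_k$ to $\bs\theta_k^*$, in a suitable Euclidean norm, satisfies
\begin{equation}\label{eq:iss}
e'\le-\epsilon_1e+CE_k
\end{equation}
for some $\epsilon_1>0$ while $e$ is small. Derivatives of norms are upper right derivatives.

Define $s_l=(\tau/\lambda_l^2)\log d_l(0)$ and $\bar d_l(s)=e^{-\lambda_l^2(s-s_l)/\tau}$.

\begin{lem}\label{lem:dormant}
Fix $S\ge0$. On any tame interval $[0,T]$ with $T\le s_l+S$,
\[
\|\bs\xi_l\|\le C_Se^{-s},\qquad \|\bs\xi_l\|/d_l=o(1),\qquad d_l/\bar d_l=1+o(1).
\]
\end{lem}
\begin{proof}
By \eqref{eq:row}, $d_l\ge\bar d_l$, and $\int_0^{s_l+S}\bar d_l^{-1}\le C_S$. Since $\m{B}_l\succeq\m{I}$, Gronwall's inequality gives the first bound. The second follows because $e^{-s}/\bar d_l\to0$ uniformly on $[0,s_l+S]$, as is seen by treating $s\le s_l/2$ and $s\ge s_l/2$ separately. Finally, $0\le\tau(\log(d_l/\bar d_l))'=\av{y_l^2}/d_l\le o(1)/\bar d_l$, which gives the third.
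\end{proof}

\emph{The hyperplanes.} Let $\m{A}_j^*$ be the value of $\m{A}_j$ when $y_i=\lambda_iz_i$ and $v_i=\lambda_iHz_i$ for $i<j$, and $y_l=v_l=0$ for $l>j$. Split $\bs\xi_j=(b,\bs\psi)$, where $b=W_{jj}$. The $b$ axis is an eigenvector of $\m{A}_j^*$, so in these coordinates
\[
\m{A}_j^*=\begin{pmatrix}c_j&\m{a}^\top\\ \m{0}&\m{A}_\psi\end{pmatrix}.
\]
We claim that every eigenvalue of $\m{A}_\psi$ has real part less than $c_j$. This matrix is block triangular. The coordinates $W_{jl}$ and $M_{jl}$ with $l>j$ contribute the eigenvalues $c_l$ and $0$. The block of the coordinates $(W_{ji},M_{ji})_{i<j}$ is
\[
\begin{pmatrix}\m{I}\\ \La/\tau\end{pmatrix}\begin{pmatrix}\m{C}&-\m{C}^{1/2}\Ga\m{C}^{1/2}\La\end{pmatrix},
\]
with all matrices restricted to indices $i<j$. Reversing the two factors and conjugating by $\La$ shows that its nonzero eigenvalues are eigenvalues of $\m{C}-\diag(\nu_i)\Ga\diag(\nu_i)/\tau$. The symmetric part of this matrix is negative definite, because $\tau<\lambda_i\lambda_{i+1}<\rho\lambda_i^2$ for $i<K$. This proves the claim.

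We may therefore fix $\epsilon_2\in(0,c_j/8)$ and an inner product, with norm $|\cdot|_*$, such that
\begin{equation}\label{eq:gap}
(\bs\psi,\m{A}_\psi\bs\psi)_*\le(c_j-4\epsilon_2)|\bs\psi|_*^2 .
\end{equation}

Let $g(\sigma)=e^{\lambda_j^2\sigma/\tau}$ and $G(\sigma)=\int_{-\infty}^\sigma g$. For $\m{w}\in\R^N$, consider the linear equation
\begin{equation}\label{eq:limit}
\bs\zeta(\sigma)=(\m{w},\m{0})+\int_{-\infty}^\sigma e^{-(\m{B}_j-\m{I})(\sigma-\sigma_1)}g(\sigma_1)\m{A}_j^*\bs\zeta(\sigma_1)\,d\sigma_1 .
\end{equation}
Since $g$ is integrable at $-\infty$, Picard iteration gives a unique solution that is bounded at $-\infty$. It satisfies $\bs\zeta'=(g\m{A}_j^*-\m{B}_j+\m{I})\bs\zeta$. By \eqref{eq:gap}, and because $\sigma/G(\sigma)\to0$, we have $|\bs\zeta_\psi|_*\le Ce^{(c_j-3\epsilon_2)G}$ for $\sigma\ge0$. Hence $(e^{-c_jG}\zeta_b)'=ge^{-c_jG}\m{a}^\top\bs\zeta_\psi$ is integrable, and
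\[
\ell_j(\m{w})=\lim_{\sigma\to\infty}e^{-c_jG(\sigma)}\zeta_b(\sigma)
\]
exists. This functional is linear. For $\m{w}=\m{u}_j$ we have $\bs\zeta_\psi\equiv\m{0}$, so $\ell_j(\m{u}_j)=1$.

Define $\mathcal{H}_j=\ker\ell_j$. By the sign symmetry we may assume that $\ell_j(\m{w}_j(0))>0$ for all $j$. The solution of \eqref{eq:limit} with $\m{w}=\m{w}_j(0)$ then satisfies
\begin{equation}\label{eq:align}
\zeta_b(\sigma)>0\ \text{ for large }\sigma,\qquad |\bs\zeta_\psi(\sigma)|_*/\zeta_b(\sigma)\to0 .
\end{equation}

\emph{The induction.} Put $T_0=0$, $T_j=(s_j+s_{j+1})/2$ for $0<j<K$, and $T_K=2s_K$. Since the $\lambda_j$ are distinct, both $s_j-T_{j-1}$ and $T_j-s_j$ are of order $\log R$. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
[0,T_j]\text{ is tame},\qquad \|\m{J}\|_2=o(1)\text{ on }[0,T_j],\qquad \bs\theta_j(T_j)\to\bs\theta_j^* .
\end{equation}
The case $j=0$ is immediate. Assume the case $j-1$. Let $e$ be the distance in \eqref{eq:iss} for $k=j-1$, with $e=0$ if $j=1$. Write $d=d_j$ and
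\[
\eta=|\bs\psi|_*/b,\qquad \phi=b/d .
\]
We use small constants $\eta_0,e_0,d_0>0$, chosen in Step 2 independently of $R$ and $S$. Given these, \eqref{eq:align} lets us fix $S$ so that $\zeta_b(S)>0$, $|\bs\zeta_\psi(S)|_*<\eta_0\zeta_b(S)/3$, and $1/g(S)<d_0/2$.

\emph{Step 1: the silent phase, $T_{j-1}\le s\le s_j+S$.} Lemma~\ref{lem:dormant} applies to all neurons $l\ge j$. Thus $E_{j-1}=o(1)$, and \eqref{eq:iss} gives $e=o(1)$. The rows $l\ge j$ of $\m{F}$ and $\m{J}$ are $o(1)$. The rows $i<j$ of $\m{J}$ are also $o(1)$, since $|M_{il}|\le C_Se^{-T_{j-1}}$ for $l\ge j$. The interval is therefore tame, and $\m{A}_j=\m{A}_j^*+o(1)$ on it.

Since $\int_0^{T_{j-1}}\bar d_j^{-1}=o(1)$, it follows that
\[
\int_0^{s_j+S}\big\|d^{-1}\m{A}_j-g(s-s_j)\m{A}_j^*\big\|\,ds=o(1).
\]
Apply variation of constants to $e^s\bs\xi_j(s)$ and compare with \eqref{eq:limit}. The free term is $e^{-(\m{B}_j-\m{I})s}\bs\xi_j(0)$, which tends to $(\m{w}_j(0),\m{0})$ as $s\to\infty$. Gronwall's inequality gives $e^{s_j+S}\bs\xi_j(s_j+S)\to\bs\zeta(S)$. At time $s_j+S$ and for large $R$, we therefore have
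\begin{equation}\label{eq:start}
\eta\le\eta_0/2,\qquad d<d_0,\qquad e=o(1),\qquad b\ge C_S^{-1}e^{-s_j},\qquad \phi=:\phi_0=o(1).
\end{equation}

\emph{Step 2: the growth phase.} Continue from $s_j+S$ for as long as
\[
\eta\le\eta_0,\qquad e\le e_0,\qquad \phi\le4\sqrt\tau,\qquad d<d_0,\qquad s\le T_j .
\]
Lemma~\ref{lem:dormant} still applies to the neurons $l>j$. We have $\|\m{o}_j\|\le C\eta b\le Cd_0\eta\phi$ and $\|\bs\xi_j\|/d\le C$. Hence $\|\m{F}\|\le C$ and
\begin{equation}\label{eq:small}
\|\m{J}\|_2\le C(e+\eta\phi)+o(1),\qquad
E_{j-1}\le Cd_0\eta\phi+o(1),\qquad
\|\m{A}_j-\m{A}_j^*\|\le C(e+d_0\eta)+o(1).
\end{equation}
In this step the constants $C$ do not depend on $S$ or on the small constants, although the $o(1)$ terms may. For small $\eta_0$ and $e_0$, the phase is tame.

Put $\Delta=\|\m{A}_j-\m{A}_j^*\|$. Equations \eqref{eq:row} and \eqref{eq:gap} give
\[
d\,b'/b=c_j+O(\eta+\Delta+d),\qquad
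d\,|\bs\psi|_*'\le(c_j-4\epsilon_2+Cd)|\bs\psi|_*+C\Delta b,\qquad
\av{y_j^2}=\phi^2\big(c_j+O(\eta)\big).
\]
For small enough $\eta_0,e_0,d_0$, we deduce
\begin{align}
&c_j/2\le d\,b'/b\le2c_j,\qquad c_j\phi^2/2\le\av{y_j^2}\le2c_j\phi^2,\label{eq:b}\\
&d\,\eta'\le-\epsilon_2\eta+Ce+o(1),\label{eq:eta}\\
&d\,\phi'/\phi=d\,b'/b-d'\le3c_j-c_j\phi^2/(2\tau).\label{eq:phi}
\end{align}
Let $\Sigma(s)=\int_{s_j+S}^s d^{-1}$. By \eqref{eq:phi} and \eqref{eq:eta},
\begin{equation}\label{eq:two}
\phi\le\min\big(\sqrt{6\tau},\ \phi_0e^{3c_j\Sigma}\big),\qquad
\eta\le\tfrac12\eta_0e^{-\epsilon_2\Sigma}+C\sup e+o(1),
\end{equation}
where suprema are taken over the phase. Since $\phi_0=o(1)$, the product of $e^{-\epsilon_2\Sigma}$ and the minimum in \eqref{eq:two} is $o(1)$, uniformly in $\Sigma\ge0$. Together with \eqref{eq:iss} and \eqref{eq:small}, this yields
\[
\sup\eta\phi\le C\sup e+o(1),\qquad \sup e\le Cd_0\sup\eta\phi+o(1).
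\]
For small $d_0$, both suprema are therefore $o(1)$. In particular $\|\m{J}\|_2=o(1)$, and the bounds on $\eta$, $e$ and $\phi$ cannot end the phase.

Next, $b\le4\sqrt\tau\,d_0$ and $b'/b\ge c_j/(2d_0)$. By \eqref{eq:start}, the phase lasts at most $(2d_0/c_j)(s_j+O(1))$. For small $d_0$ this is at most $(T_j-s_j)/3$. The phase thus ends at a time $T^*$ with $d(T^*)=d_0$ and $T_j-T^*\to\infty$.

At that time $d'\ge0$, so \eqref{eq:b} gives $\phi^2\ge\lambda_j^2d_0/(2c_j)$. By \eqref{eq:two}, $\Sigma(T^*)\to\infty$, and hence $\eta(T^*)=o(1)$. We conclude that $\bs\theta_j(T^*)$ lies within $o(1)$ of the compact set
\[
\mathcal{Z}=\Big\{\bs\theta_{j-1}=\bs\theta_{j-1}^*,\ \ \m{w}_j=b\m{u}_j,\ \ M_{ji}=0\ (i<j),\ \ d_j=d_0,\ \
\frac{\lambda_jd_0^{3/2}}{\sqrt{2c_j}}\le b\le4\sqrt\tau\,d_0\Big\}.
\]

\emph{Step 3: the regular phase, $T^*\le s\le T_j$.} By Lemma~\ref{lem:planar}, solutions of $\bs\theta_j'=f_j(\bs\theta_j)$ starting in $\mathcal Z$ converge to $\bs\theta_j^*$. By compactness and stability they do so uniformly. They remain in a compact set on which the lateral weights vanish and $d_1,\dots,d_j$ are positive.

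Lemma~\ref{lem:dormant} gives $E_j=o(1)$ in \eqref{eq:forced}. Use Gronwall's inequality on a bounded initial interval and \eqref{eq:iss} afterwards. This shows that the actual $\bs\theta_j$ stays within $o(1)$ of one of these solutions throughout the phase. The remaining lateral weights, and the remaining rows of $\m{F}$ and $\m{J}$, are $o(1)$ by Lemma~\ref{lem:dormant}. Since $T_j-T^*\to\infty$, we obtain \eqref{eq:ind}.

For $j=K$ we have $E_K=0$, and Step 3 holds on all of $[T^*,\infty)$. The solution then converges to $\bs\theta_K^*$. Both uniform limits in the theorem follow, since $T_K=(2\tau/\lambda_K^2)\log R+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:online}}
We may assume $\epsilon\le1/2$. Fix $R$ so large that the offline solution converges and has $\|\m{J}\|_2\le\epsilon/2$. Choose a compact neighborhood $\mathcal{K}\subset\mathcal D$ of the closure of its orbit on which $\|\m{J}\|_2\le\epsilon$.

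The online equations have a unique solution until the state leaves $\mathcal K$. In discrete time this follows from $|h_0|\|\m{J}\|_2<1$. In continuous time, $(\m{v},\m{W},\m{M})$ solves a Volterra system with bounded kernel and locally integrable Lipschitz constants, and the envelope below prevents blow-up. All estimates are made before the exit from $\mathcal K$.

\emph{An envelope.} Iterating $\|\m{y}_t\|\le C\|\m{x}_t\|+\frac12\|\m{v}_t\|$ gives
\[
\|\m{x}_t\|+\|\m{y}_t\|+\|\m{v}_t\|\le\bar x_t:=C\sum_{m\ge0}2^{-m}\big(|h|^{*m}*\|\m{x}\|\big)_t .
\]
The same bound holds for the network frozen at any state in $\mathcal K$. By (A), $\int_T^{T'}\|\m{x}\|^2=(T'-T)\operatorname{Tr}\m{C}+o(n)$ as $n\to\infty$, uniformly in $0\le T\le T'\le2n$. The kernel defining $\bar x$ has finite mass. Split it at a lag $L$, apply Young's inequality to both parts, and let $L\to\infty$ slowly with $n$. In the same range we obtain
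\begin{equation}\label{eq:env}
\int_T^{T'}\bar x^2\le C(T'-T)+o(n).
\end{equation}

\emph{One block.} Fix a small $\delta>0$. For $T\ge0$, put $n=T+t_0$ and $I=[T,T+\delta n)$, rounding the endpoint in discrete time. Error terms $o(\cdot)$ now refer to $n\to\infty$ with $\delta$ fixed. On $I$ we have $\alpha_t=(a/n)(1+O(\delta))$. By \eqref{eq:env},
\begin{equation}\label{eq:move}
\|\bs\theta_t-\bs\theta_T\|\le C\delta+o(1).
\end{equation}
Let $\m{y}^\circ,\m{v}^\circ$ be the signals of the network that is frozen at $\bs\theta_T$ from time zero. Then
\[
\m{y}-\m{y}^\circ=(\m{F}_t-\m{F}_T)\m{x}-(\m{J}_t-\m{J}_T)\m{v}-\m{J}_T(\m{v}-\m{v}^\circ).
\]
Here $\m{v}-\m{v}^\circ$ is $H$ applied to $\m{y}-\m{y}^\circ$ in the recurrent version, and to $(\m{F}_t-\m{F}_T)\m{x}$ in the single-pass version. Both signals are bounded by $C\bar x$ before time $T$. That part of the history contributes at most
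\[
C\|\bar x\|_{L^2[T-L,T]}+C\|\bar x\|_{L^2[0,T]}\int_L^\infty|h|
\]
to the $L^2(I)$ norm of $\m{v}-\m{v}^\circ$. This is $o(\sqrt n)$ by \eqref{eq:env}, on letting $L\to\infty$ slowly. Young's inequality on $I$, the bound $\|\m{J}_T\|_2\le1/2$, and \eqref{eq:move} now give
\[
\|\m{y}-\m{y}^\circ\|_{L^2(I)}\le C\delta\sqrt{\delta n}+o(\sqrt n).
\]
Replacing $\m{y}$ by $\m{y}^\circ$ therefore changes $\int_I\m{y}\m{x}^\top$ and $\int_I\m{y}\m{y}^\top$ by at most $C\delta^2n+o(n)$.

The frozen integrals equal $\delta n$ times their time averages, up to $o(n)$, uniformly over $\bs\theta_T\in\mathcal K$. For any finite part of the series \eqref{eq:series} this follows from (A), and the terms beyond the $m$th contribute at most $C2^{-m}n$. Hence
\[
\bs\theta_{T+\delta n}=\bs\theta_T+a\delta f_K(\bs\theta_T)+O(\delta^2)+o(1),\qquad
\int_I\alpha_t\,dt=a\delta+O(\delta^2)+o(1).
\]

\emph{Tracking.} Successive blocks form a perturbed Euler scheme for \eqref{eq:ode} in the learning time $s=\int\alpha$. Consider a window of fixed length $S$ in learning time, starting at $T$. Suppose that the offline solution from $\bs\theta_T$ stays in a fixed compact subset of the interior of $\mathcal K$ during this window. The discrete Gronwall inequality and \eqref{eq:move} bound the distance between the online and offline solutions by $C_S(\delta+o(1)/\delta)$. Since $\delta$ is arbitrary, this distance tends to zero uniformly as $T+t_0\to\infty$. In particular, no exit from $\mathcal K$ occurs in the window.

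Choose a small closed ball around the offline limit $\bs\theta^*$, in the norm of \eqref{eq:iss}, inside the interior of $\mathcal K$. The offline flow preserves this ball and halves the distance to $\bs\theta^*$ in some time $S$. For large $t_0$, one initial window brings the online state into the ball. Over subsequent windows of length $S$, its distances $e_m$ to $\bs\theta^*$ satisfy $e_{m+1}\le e_m/2+\delta_m$. Here $\delta_m\to0$, and $\sup_m\delta_m$ is as small as we wish when $t_0$ is large. The state therefore never leaves $\mathcal K$, and it converges to $\bs\theta^*$.

Finally, $\|\m{y}_t-\La\m{S}\m{U}_K^\top\m{x}_t\|\le(\|\m{F}_t-\La\m{S}\m{U}_K^\top\|+\|\m{J}_t\|)\,\bar x_t$. The factor in parentheses tends to zero, so \eqref{eq:env} gives the last assertion. \qed

\subsection{Proof of Corollary~\ref{cor:leaky}}
Let $\m{E}(d\omega)$ be the spectral measure of $(z_i/\sqrt{c_i})_{i\le K}$. It is positive semidefinite with total mass $\m{I}$. Put $k(\omega)=1/(1+\gamma^2\omega^2)$. The transfer function of $H$ has real part $k$ and imaginary part of modulus at most $1/2$. Thus $(\Ga+\Ga^\top)/2=\int k\,d\m{E}\succ\m{0}$ and $\kappa\le1/2$, which proves the first part.

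In the second part $\m{E}$ is real, so $\kappa=0$. Its density is $k\widetilde{\m{S}}$, where $\widetilde{\m{S}}$ is nonincreasing in $|\omega|$. Since $\int k^2=\frac12\int k$,
\[
\Ga-\tfrac12\m{I}=\int k(\omega)\big(k(\omega)-\tfrac12\big)\big(\widetilde{\m{S}}(\omega)-\widetilde{\m{S}}(1/\gamma)\big)\,d\omega\succeq\m{0},
\]
because both differences change sign at $|\omega|=1/\gamma$. Hence $\rho\ge1/2$. A Gaussian input with constant $\m{S}_0$ has $\Ga=\m{I}/2$, and its covariance can be chosen freely. If $r>1/2$, Theorem~\ref{thm:sharp} applies to a sufficiently steep spectrum. \qed

\end{document}
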